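# Nonparametric Estimation of Information Measures Is Governed by Information Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Every linear combination of joint entropies has a Rényi version of order α, defined through the expectation of a product of powers of marginal densities. We determine exactly which of these functionals can be estimated consistently from an i.i.d. sample whose joint density is arbitrary. Outside one explicit family, a functional is estimable if and only if its exponents are the coefficients of a valid, balanced information inequality and obey an explicit size constraint. For example, the Zhang–Yeung expression is estimable exactly for 5/6 < α < 1, and the Ingleton expression is estimable for no α. Together with a recent undecidability theorem for information inequalities, this shows that no algorithm can decide estimability. In the information inequality case, a clipped nearest neighbor estimator with fixed k and no sample splitting is strongly consistent for every density. We also settle the Shannon order α = 1, on the densities for which the defining integral converges absolutely. There, a combination is estimable if and only if it is comparable, up to sign and constant factors, to a sum of unconditional mutual informations.

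## 1 Introduction

Most measures of dependence in information theory are linear combinations of joint entropies. Examples are mutual information, conditional mutual information, interaction information, and the divergence of a distribution from a Bayesian network. For continuous variables they have to be estimated from samples, and density estimation is an unattractive first step.

Póczos and Schneider [2012] estimated conditional Rényi information directly. They wrote it in terms of an expected product of powers of four marginal densities, and replaced each density by a nearest neighbor distance. Their proof requires a uniformly continuous density that is bounded above and away from zero, and it uses four disjoint subsamples. They left the removal of these restrictions open. They also raised a general question: which functionals of a density have consistent estimators that avoid density estimation?

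Their construction makes sense for every functional of the form

$$Q_\gamma(p)=\mathbb E\prod_S p_S(X_S)^{\gamma_S},$$

where $S$ runs over subsets of the variables. *Our aim* is to decide, for every real vector $\gamma$, whether $Q_\gamma$ can be estimated without assumptions on the density.

The answer depends on whether $\sum_S\gamma_SH(\xi_S)\ge0$ is a true inequality for the Shannon entropies of finite-valued random variables. Non-Shannon inequalities therefore acquire a statistical meaning: each of them yields a universally consistent estimator. Conversely, outside one explicit family, a single finite counterexample to the inequality rules out all estimators.

We also compare direct and plug-in estimation. Whenever $Q_\gamma$ is finite and continuous in $L_1$, so that every $L_1$ consistent density estimate can be plugged in, a direct estimator with fixed $k$ is consistent too.

Section 2 reviews earlier work. Section 3 defines the functionals, and Section 4 describes the estimators. Section 5 states and proves the main results. Section 6 gives examples, and Section 7 discusses what remains open.

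**Notation:** Let $X=(X_1,\dots,X_m)$ with $X_i\in\mathbb R^{d_i}$, and let $[m]=\{1,\dots,m\}$. Coefficient vectors are indexed by the nonempty sets $S\subseteq[m]$. We write $X_S=(X_i)_{i\in S}$, $d_S=\sum_{i\in S}d_i$ and $d=d_{[m]}$. The class of all densities on $\mathbb R^d$ is $\mathcal P$. A density $p$ has law $P$ and marginals $p_S$. A *finite tuple* $\xi=(\xi_1,\dots,\xi_m)$ consists of finite-valued random variables, and $H$ is Shannon entropy in nats. The volume of a set $C\subset\mathbb R^d$ is $|C|$, and $\{x\}$ is the coordinatewise fractional part of $x$.

## 2 Related work

Estimators with fixed $k$ were studied for Rényi entropy by Leonenko et al. [2008], and for wider classes of integral functionals by Singh and Póczos [2016] and Ryu et al. [2022]. Singh and Póczos [2014] proved concentration bounds for a plug-in estimator of conditional Rényi information. All of these results impose conditions on the densities. Devroye and Györfi [2022] found the exact consistency condition for one particular entropy estimator.

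Le Cam and Schwartz [1960] and Dembo and Peres [1994] gave topological criteria for consistent estimation and testing. Donoho [1988] explained the role of lower semicontinuity.

The closest impossibility result is due to Sutherland [2026]. Following Shah and Peters [2020], she showed that no test of conditional independence has both pointwise level and pointwise consistency. Our Lemma 13 uses the same device as her proof, a diagonal construction with weakly converging oscillations. The work here lies in deciding for which exponents suitable oscillations exist.

Zhang and Yeung [1998] found the first unconditional non-Shannon inequality. Matúš [2007] showed that no finite list of inequalities suffices for four variables, and Chan [2003] reduced all inequalities to balanced ones. A recent preprint [arXiv:2612.24918] proves that validity is undecidable.

Replacing each entropy by a Rényi entropy destroys the nontrivial inequalities [Linden et al., 2013]. The Rényi version used here is instead the commuting case of a prescription of Berta et al. [2015], with arbitrary real coefficients.

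Several ideas in our proofs come from elsewhere. The proof of Theorem 4 combines the entropy duality of Carlen and Cordero-Erausquin [2009] with the up-set description of relative entropies in Ibinson et al. [2007]. The random binning in Section 5.4 is in the spirit of Csiszár and Narayan [2004]. Exact monotonicity of entropy formulas under local operations was studied by Alhejji and Smith [2020], whereas we need monotonicity up to a constant.

## 3 Information Measures and Information Inequalities

**Definition 1 (Information measures).** *For coefficient vectors $\gamma,c$ and $p\in\mathcal P$, let*

$$W_p(x)=\prod_Sp_S(x_S)^{\gamma_S},\qquad Q_\gamma(p)=\mathbb E_pW_p(X),\qquad \imath_c(x)=-\sum_Sc_S\log p_S(x_S).$$

*The information measure of order $\alpha\in\mathbb R$ with coefficients $c$ is*

$$L_{c,\alpha}=\frac1{\alpha-1}\log Q_{(1-\alpha)c}\quad(\alpha\ne1),\qquad L_{c,1}=\mathbb E_p\,\imath_c(X).$$

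*The latter is defined when $\mathbb E_p|\imath_c|<\infty$.*

Almost surely $0<W_p<\infty$, so $Q_\gamma\in(0,\infty]$. We put $W_p=1$ where the product is undefined. The same formulas apply to probability mass functions. If $c$ is the coefficient vector of $I(X_1;X_2|X_3)$, then $Q_{(1-\alpha)c}$ is the quantity $Q_3$ of Póczos and Schneider.

**Definition 2.** *Write $\gamma\cdot H(\xi)=\sum_S\gamma_SH(\xi_S)$ and*

$$\beta_T=\sum_{S\supseteq T}\gamma_S,\qquad \beta_i=\beta_{\{i\}},\qquad \sigma=\sum_S\gamma_S .$$

*The vector $\gamma$ is **valid** if $\gamma\cdot H(\xi)\ge0$ for every finite tuple $\xi$. It is **balanced** if $\beta_i=0$ for all $i$. An **up-set** is a possibly empty family $\mathcal U$ of nonempty subsets of $[m]$ that is closed under taking supersets. We put*

$$\gamma(\mathcal U)=\sum_{S\in\mathcal U}\gamma_S,\qquad \theta=\theta(\gamma)=1+\min_{\mathcal U}\gamma(\mathcal U).$$

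Call $T$ *maximal* if it is maximal under inclusion among the sets with $\gamma_T\neq0$. For such a set, $\beta_T=\gamma_T$. Independent fair bits, conditioned to have even parity on a set $T$, give $\gamma\cdot H=-\beta_T\log2$ when $\gamma$ is balanced. Hence a valid balanced vector satisfies

$$\beta_T\le0\ \text{ for all }T,\qquad \beta_T<0\ \text{ for maximal }T. \tag{1}$$

In particular, it has $\theta<1$ unless it is zero.

**Definition 3 (The two types).** *The vector $\gamma$ is of **inequality type** if it is valid and balanced and $\theta>0$. It is of **Shearer type** if $\beta_i\ge0$ for all $i$ and, for some set $V$,*

$$\gamma_V>0,\qquad \gamma_S\le0\ \ (S\subsetneq V),\qquad \gamma_S=0\ \ (S\not\subseteq V).$$

The types are disjoint by (1). The second name reflects the fact that the weights $-\gamma_S/\gamma_V$, $S\subsetneq V$, sum to at most one at each $i$, as in Shearer's inequality for relative entropy.

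Every valid balanced inequality has a Rényi form, and its exact range is as follows.

**Theorem 4 (Rényi form of information inequalities).** *If $\gamma$ is valid and balanced and $\theta\ge0$, then $Q_\gamma\le1$ on $\mathcal P$. For every other $\gamma$, the functional $Q_\gamma$ is unbounded.*

The proof is in Section 5.1.

## 4 The Estimation Problem and the Estimators

We observe an i.i.d. sample $X^1,\dots,X^n$ from $p$. An estimator is a sequence of measurable functions of the sample and, possibly, of independent randomness. A functional is **estimable** if some estimator converges to it in probability for every $p\in\mathcal P$ at which the functional is defined and finite. No uniformity in $p$ is required. For $\alpha\ne1$, the measure $L_{c,\alpha}$ is estimable exactly when $Q_{(1-\alpha)c}$ is.

**The estimator for the inequality type.** Fix a positive integer $k>\max_S\gamma_S$. Fix $r>1$ with $r\max_S\gamma_S<k$ and $r(1-\theta)\le1$.

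Let $\rho_S(j)$ be the Euclidean distance from $X_S^j$ to its $k$th nearest neighbor among the points $X_S^l$, $l\ne j$. The whole sample is used for every $S$. Let $v_S$ be the volume of the unit ball in $\mathbb R^{d_S}$, and put

$$h_S(j)=(n-1)v_S\,\rho_S(j)^{d_S},\qquad \kappa_s=\prod_S\frac{\Gamma(k-s\gamma_S)}{\Gamma(k)},\qquad Y_j=\frac1{\kappa_1}\prod_Sh_S(j)^{-\gamma_S}.$$

Let $K=2\kappa_r/\kappa_1^r$, and let $M_n$ be the largest $M\in[0,\infty]$ with $\frac1n\sum_j\min(Y_j,M)^r\le K$. The estimator is

$$\widehat Q_n=\frac1n\sum_{j=1}^n\min(Y_j,M_n). \tag{2}$$

For conditional Rényi information and $M_n=\infty$, this is the estimator of Póczos and Schneider with fully overlapping index sets.

**The estimators for the other cases.** For the Shearer type and for order one, we use empirical frequencies on slowly refined partitions. The details are in Sections 5.2 and 5.4.

## 5 Consistency and Impossibility Results

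The following results hold for all $m$ and all dimensions $d_i\ge1$.

**Theorem 5 (Classification).** *$Q_\gamma$ is estimable if and only if $\gamma$ is of inequality type or of Shearer type. In both cases some estimator converges to $Q_\gamma(p)$ almost surely for every $p\in\mathcal P$, even when $Q_\gamma(p)=\infty$.*

**Theorem 6 (Consistency with fixed $k$).** *Let $\gamma$ be of inequality type, and let $k,r$ be as in Section 4. Then $\widehat Q_n\to Q_\gamma(p)$ almost surely and in $L_2$ for every $p\in\mathcal P$.*

**Theorem 7 (Continuity).** *$Q_\gamma$ is finite and $L_1$ continuous on $\mathcal P$ if and only if $\gamma$ is of inequality type. In that case*

$$|Q_\gamma(p)-Q_\gamma(q)|\le\frac2\theta\,(1+\|\gamma\|_1)\,\|p-q\|_1^{\theta},$$

*and the exponent $\theta$ cannot be increased unless $\gamma=0$.*

**Theorem 8 (Order one).** *The following are equivalent.*

1. *$L_{c,1}$ is estimable.*
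2. *The vector $c$ is balanced, and there is a constant $C$ such that $|c\cdot H(\zeta)|\le C\,|c\cdot H(\xi)|$ whenever $\xi$ is a finite tuple and each $\zeta_i$ is a function of $\xi_i$.*
3. *There are a constant $C>0$, a sign, and a finite, possibly empty, sum $M(\xi)=\sum_jI(\xi_{A_j};\xi_{B_j})$ with $A_j\cap B_j=\emptyset$, such that $M/C\le\pm\,c\cdot H\le CM$ on all finite tuples.*

Theorem 5 transfers the difficulty of information inequalities to statistics. We use two cited results, and only for the next corollary.

- By Chan [2003], $\gamma$ is valid if and only if all $\beta_i\ge0$ and the balanced inequality $\gamma\cdot H-\sum_i\beta_iH(\xi_i\,|\,\xi_{[m]\setminus i})\ge0$ is valid.
- By the preprint [arXiv:2612.24918], no algorithm decides, given $m$ and an integer vector $\gamma$, whether $\gamma$ is valid.

**Corollary 9 (Undecidability).** *No algorithm decides, given $m$ and a rational vector $\gamma$, whether $Q_\gamma$ is estimable.*

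*Proof.* By Chan's theorem, deciding validity reduces to deciding it for a balanced integer vector $c$. If $c$ is of Shearer type, which can be checked directly, then it is invalid by (1). Otherwise put $\gamma=c/(1+\|c\|_1)$. Then $\theta(\gamma)>0$, so by Theorem 5, $Q_\gamma$ is estimable exactly when $c$ is valid. ∎

### 5.1 Proof of Theorems 4 and 7

We write $Q=Q_\gamma$.

**Lemma 10.** *For bounded continuous $\psi$ on $(0,\infty)$, the map $p\mapsto\mathbb E_p\psi(W_p)$ is $L_1$ continuous. Consequently $Q$ and $p\mapsto\mathbb E_p|\imath_c|$ are lower semicontinuous.*

*Proof.* Let $p^j\to p$ in $L_1$. Every subsequence has a further subsequence along which all marginals converge almost everywhere. Along it, $W_{p^j}\to W_p$ holds $P$-almost surely. Integrating against $p$ instead of $p^j$ costs at most $\|\psi\|_\infty\|p^j-p\|_1$, so dominated convergence gives continuity. The two functionals are suprema of their truncations. ∎

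A *step density* has bounded support and is constant on the cubes of a grid $N^{-1}\mathbb Z^d$. We call $N$ a *grid size*. Step densities are dense in $\mathcal P$. We use three elementary facts.

- Stretching $X_i$ by a factor $\lambda$ multiplies $Q$ by $\lambda^{-d_i\beta_i}$.
- For balanced $\gamma$, a step density has the same $W$ as the finite tuple of its cube indices.
- If the supports of $p$ and $f$ have disjoint projections on every variable, then

$$Q\big((1-\epsilon)p+\epsilon f\big)=(1-\epsilon)^{1+\sigma}Q(p)+\epsilon^{1+\sigma}Q(f). \tag{3}$$

*Proof of Theorem 4.* Let $\gamma$ be valid and balanced with $\theta\ge0$. For a finite distribution $P$, define the distribution $\tilde P=PW_P/Q(P)$, and let $D_S$ be the relative entropy of $\tilde P_S$ with respect to $P_S$. We have

$$D_{[m]}=\mathbb E_{\tilde P}\log W_P-\log Q(P),\qquad \mathbb E_{\tilde P}\log P_S=-H(\tilde P_S)-D_S.$$

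Therefore

$$-\log Q(P)=\gamma\cdot H(\tilde P)+D_{[m]}+\sum_S\gamma_SD_S .$$

Since $D_S$ is nondecreasing in $S$, the family $\{S:D_S>t\}$ is an up-set. Hence

$$\sum_S\gamma_SD_S=\int_0^{D_{[m]}}\gamma(\{S:D_S>t\})\,dt\ge(\theta-1)D_{[m]} .$$

This gives $Q(P)\le1$. The bound passes to step densities, and then to $\mathcal P$ by Lemma 10.

Conversely, suppose only that $Q$ is bounded on step densities. Stretching shows that $\gamma$ is balanced. Taking $N$ independent copies of a finite tuple raises $Q$ to the power $N$, so $Q\le1$ on finite tuples. Jensen's inequality gives $-\gamma\cdot H\le\log Q\le0$, so $\gamma$ is valid.

Let $\mathcal U$ be a nonempty up-set. Let $P^0$ be uniform on the indicator vectors in $\{0,1\}^m$ of the sets $R\notin\mathcal U$, including $R=\emptyset$. Put $P^\epsilon=(1-\epsilon)P^0+\epsilon\delta_{(1,\dots,1)}$. At the new atom, the $S$-marginal equals $\epsilon$ if $S\in\mathcal U$, and it has a positive limit otherwise. So for some $a>0$,

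$$Q(P^\epsilon)=Q(P^0)+(a+o(1))\,\epsilon^{1+\gamma(\mathcal U)}+O(\epsilon). \tag{4}$$

Boundedness forces $\theta\ge0$. ∎

*Proof of Theorem 7.* The case $\gamma=0$ is trivial. Let $\gamma\neq0$ be of inequality type, and put $r_*=1/(1-\theta)>1$. Then $\theta(r_*\gamma)=0$, so Theorem 4 gives $\mathbb E_pW_p^{r_*}\le1$ for all $p$. Truncating $W_p$ at $M$ thus changes $Q$ by at most $M^{1-r_*}$. By Lemma 10, $Q$ is continuous, and it suffices to prove the bound for step densities.

For $0<t<1$, put $p^t=(1-t)p+tq$ and $\tau=\min(t,1-t)$. On the support of $p^t$, put $u=(q-p)/p^t$. With expectations under $p^t$,

$$\frac d{dt}Q(p^t)=\mathbb E\Big[W_{p^t}\Big(u+\sum_S\gamma_S\,\mathbb E(u\,|\,X_S)\Big)\Big].$$

We have $|u|\le1/\tau$ and $\mathbb E|u|=\|p-q\|_1$. The $L_{1/\theta}$ norm of $u$, and of each of its conditional expectations, is therefore at most $\tau^{\theta-1}\|p-q\|_1^\theta$. Hölder's inequality with exponents $r_*$ and $1/\theta$, together with $\int_0^1\tau^{\theta-1}dt\le2/\theta$, gives the bound. Equation (4) shows that the exponent is sharp.

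Now let $\gamma$ not be of inequality type. If $Q$ is unbounded on step densities, then (3) shows that it is discontinuous. Otherwise $\theta=0$, and (4) shows the same. ∎

### 5.2 Proof of Consistency

Póczos and Schneider inferred from simulations that neighbor distances in different projections decorrelate, even when they are computed from the same sample. This holds for every density.

**Lemma 11.** *Let $X\sim p\in\mathcal P$, and let the $G_S$ be i.i.d. $\mathrm{Gamma}(k,1)$ variables independent of $X$. Almost surely, the empirical distribution of the vectors $(h_S(j))_S$, $j\le n$, converges weakly to the law of $(G_S/p_S(X_S))_S$.*

*Proof.* Fix rationals $t_S>0$. Let $F_n$ be the fraction of indices $j$ with $h_S(j)\le t_S$ for all $S$. For a point $x$, define the cylinders

$$C_S=\{y:(n-1)v_S\|y_S-x_S\|^{d_S}\le t_S\}.$$

Given $X^1=x$, we have $h_S(1)\le t_S$ exactly when $C_S$ contains at least $k$ other sample points. By Lebesgue's differentiation theorem, $(n-1)P(C_S)\to t_Sp_S(x_S)$ for almost every $x$.

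Let $S\ne T$, say with $i\in T\setminus S$. Let $D\ni x_i$ be an open ball with rational center and radius. For large $n$, the set $C_S\cap C_T$ lies in $C_S\cap\{y_i\in D\}$. Apply the differentiation theorem to the countably many functions $y_S\mapsto\int_Dp_{S\cup i}(y_S,y_i)\,dy_i$. For almost every $x$ and all such $D$,

$$\limsup_n\,(n-1)P(C_S\cap C_T)\le t_S\int_Dp_{S\cup i}(x_S,y_i)\,dy_i .$$

The integrand is integrable over $\mathbb R^{d_i}$ for almost every $x$. Shrinking $D$ therefore gives $P(C_S\cap C_T)=o(1/n)$.

The joint generating function of the counts in the cylinders is thus

$$\Big(1+\sum_S(z_S-1)P(C_S)+o(1/n)\Big)^{n-1}\longrightarrow\prod_Se^{(z_S-1)t_Sp_S(x_S)} .$$

So the counts converge to independent Poisson variables. By dominated convergence, $\mathbb EF_n\to\Pr\big(G_S\le t_Sp_S(X_S)\text{ for all }S\big)$.

For almost sure convergence we use the cone argument of Stone [1977]. Cover $\mathbb R^{d_S}$ by finitely many cones with apex $y$ and angular diameter at most $60^\circ$. If $u,u'$ lie in one cone and $\|u'-y\|\le\|u-y\|$, then $\|u-u'\|\le\|u-y\|$. Inserting or deleting $y$ thus changes the $k$th neighbor distance of at most $k$ other points per cone.

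Replacing one observation therefore changes $F_n$ by $O(1/n)$. The bounded differences inequality [McDiarmid, 1989] and the Borel–Cantelli lemma give $F_n-\mathbb EF_n\to0$ almost surely. Convergence of the distribution functions at all positive rational points proves the lemma. ∎

*Proof of Theorem 6.* By Lemma 11, the empirical distribution of the $Y_j$ converges almost surely to the law of

$$Y=\kappa_1^{-1}W_p(X)\prod_SG_S^{-\gamma_S}.$$

We have $\mathbb EY=Q(p)$. Theorem 4, applied to $r\gamma$, gives $\mathbb EY^r\le K/2$. For each fixed $M$ it follows that $M_n\ge M$ eventually, and then

$$0\le\widehat Q_n-\frac1n\sum_j\min(Y_j,M)\le KM^{1-r}.$$

Letting $n\to\infty$ and then $M\to\infty$ gives almost sure convergence. Since $\widehat Q_n\le K^{1/r}$, convergence in $L_2$ follows. ∎

The remaining positive cases use a standard observation.

**Lemma 12.** *Suppose that $\Phi(p)=\lim_\ell\Phi_\ell(P)\in[0,\infty]$ for all $p\in\mathcal P$, where each $\Phi_\ell$ is a continuous real function of the probabilities of finitely many sets. Then some estimator converges to $\Phi(p)$ almost surely for every $p$.*

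*Proof.* Let $P_n$ be the empirical measure. By uniform continuity and Hoeffding's inequality, there are integers $n_1<n_2<\cdots$, independent of $p$, such that $\Pr(|\Phi_\ell(P_n)-\Phi_\ell(P)|>1/\ell)\le n^{-2}$ for $n\ge n_\ell$. Use $\Phi_\ell(P_n)$ when $n_\ell\le n<n_{\ell+1}$, and apply the Borel–Cantelli lemma. ∎

*Proof of Theorem 5, sufficiency.* Theorem 6 covers the inequality type. For the Shearer type, we may discard variables and assume $V=[m]$. Put

$$a=\gamma_V,\qquad \lambda_S=-\gamma_S/a\ \ (S\ne V),\qquad w=\prod_{S\ne V}p_S^{\lambda_S}.$$

Then $\lambda_S\ge0$ and $\sum_{S\ni i}\lambda_S\le1$. For such weights, Finner's inequality [Finner, 1992] states that $\int\prod f_S^{\lambda_S}d\mu\le\prod(\int f_S\,d\mu)^{\lambda_S}$, for any product probability measure $\mu$ and nonnegative functions $f_S$ of $x_S$.

Let $C$ be a cube with $P(C)>0$, and let $\bar p_S$ be the average of $p_S$ over $C$. Finner's and Hölder's inequalities give, respectively,

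$$\int_Cw\le|C|\prod_{S\ne V}\bar p_S^{\lambda_S},\qquad P(C)^{1+a}\le\Big(\int_CpW_p\Big)\Big(\int_Cw\Big)^a .$$

Sum over the dyadic cubes of side $2^{-\ell}$ in $[-\ell,\ell)^d$ to obtain

$$\Phi_\ell(P):=\sum_C|C|\,\bar p_V^{\,1+a}\prod_{S\ne V}(\bar p_S+1/\ell)^{\gamma_S}\le Q(p).$$

The dyadic averages converge almost everywhere, so Fatou's lemma gives $\liminf\Phi_\ell\ge Q$. Lemma 12 applies. ∎

### 5.3 Proof of Impossibility

We may assume that all $d_i=1$. Indeed, padding each variable with independent coordinates uniform on $[0,1]$ changes none of our functionals.

Write $f_\ell\rightharpoonup f$ if these functions are uniformly bounded, have a common bounded support, and satisfy $\int_Ef_\ell\to\int_Ef$ for all Borel sets $E$. Then $\int\psi f_\ell^{\otimes n}\to\int\psi f^{\otimes n}$ for each $n$ and each bounded measurable $\psi$. This is because linear combinations of indicators of product sets are dense in $L_1$.

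**Lemma 13.** *Let $\Phi$ be a real functional on step densities. Let $\Lambda:\mathcal P\to[0,\infty]$ be lower semicontinuous and finite on step densities. Let $\mathcal S$ be a nonempty set of step densities, and let $b>0$. Suppose that for every $p\in\mathcal S$ and $\eta>0$ there are a step density $f$ and densities $f_\ell\in\mathcal S$ with*

$$f_\ell\rightharpoonup f,\qquad|\Phi(f)-\Phi(f_\ell)|\ge b,\qquad\|f_\ell-p\|_1\le\eta,\qquad\Lambda(f_\ell)\le\Lambda(p)+\eta .$$

*Then any estimator that is consistent for $\Phi$ at all step densities fails to converge in probability to a finite constant under some density with $\Lambda<\infty$.*

*Proof.* Let $\widehat\Phi_n$ be such an estimator. Start with any $p^0\in\mathcal S$ and $n_0'=1$. At stage $j\ge1$, apply the hypothesis to $p^{j-1}$ with $\eta=2^{-j}/n'_{j-1}$, and make three choices.

1. Choose $n_j>n'_{j-1}$ so that $|\widehat\Phi_{n_j}-\Phi(f)|<b/4$ has probability greater than $1-2^{-j}$ under $f$.
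2. Choose $\ell$ so that the same event has probability greater than $1-2^{-j}$ under $p^j:=f_\ell$.
3. Choose $n'_j>n_j$ so that $|\widehat\Phi_{n'_j}-\Phi(p^j)|<b/4$ has probability greater than $1-2^{-j}$ under $p^j$.

The densities $p^j$ converge in $L_1$ to a density $p^\infty$ with $\Lambda(p^\infty)\le\Lambda(p^0)+1$ and $n'_j\|p^\infty-p^j\|_1\le2^{-j}$. Under $p^\infty$, both events therefore have probability tending to one. On their intersection, $|\widehat\Phi_{n_j}-\widehat\Phi_{n'_j}|>b/2$. ∎

The oscillations will come from hidden digits. A *pair* $(g,g')$ consists of a step density $g'(x,y)$ on $[0,1)^m\times[0,1)^m$ and its $x$-marginal $g$. The $i$th variable of $g'$ is $(x_i,y_i)$. For multiples $\ell$ of a grid size $N$ of $g'$, put

$$g_\ell(x)=g'(x,\{\ell x\}).$$

If $x_i$ is uniform, then $\lfloor Nx_i\rfloor$ and $\{\ell x_i\}$ are independent and uniform. Hence $g_\ell$ is a step density with marginals $g'_S(x_S,\{\ell x_S\})$. The vector of all marginal densities, evaluated at a random point, has the same law under $g_\ell$ as under $g'$. In particular $Q(g_\ell)=Q(g')$, while $g_\ell\rightharpoonup g$ by periodic averaging.

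**Lemma 14.** *If $\gamma\ne0$ is not of Shearer type, then for every $\eta>0$ there is a pair with $Q(g')\le\eta\,Q(g)$.*

*Proof.* On the unit cube, define the parity densities

$$\pi^{a}_{T,N}(x)=N\cdot\mathbf 1\Big\{\sum_{i\in T}\lfloor Nx_i\rfloor\equiv a\pmod N\Big\}.$$

The $S$-marginal is the same function if $S\supseteq T$, and it is $1$ otherwise. So $Q(\pi^a_{T,N})=N^{\beta_T}$. If some $\beta_T<0$, take $g=1$ and $g'(x,y)=\pi^0_{T,N}(y)$ with $N$ large.

Suppose now that all $\beta_T\ge0$. Then every maximal set has a positive coefficient. If only one coefficient were positive, $\gamma$ would be of Shearer type. So there are a maximal set $T$ and a different set $R$ with $\gamma_R>0$. By maximality, $T\not\subseteq R$.

Let $u_0$ be the uniform density on the part of the cube where $x_i<1/2$ for all $i\notin R$. Let $u_1$ be uniform on the part where $x_i\ge1/2$ for all $i\notin R$. For $0<s<1$, put

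$$g'(x,y)=s\,u_0(x)\,\pi^0_{T,N}(\{2x\})\,\pi^0_{R,2}(y)+(1-s)\,u_1(x)\,\pi^1_{R,2}(y).$$

For $S\subseteq R$ we have $g_S=1$. For $S\not\subseteq R$, the two components have disjoint supports in $x_S$. Hence $Q(g)=a_0N^{\beta_T}+a_1$, where $a_0,a_1>0$ do not depend on $N$.

Passing from $g$ to $g'$ leaves the marginals with $S\not\supseteq R$ unchanged and doubles those with $S\supsetneq R$. It multiplies the $R$-marginal by $2s$ on the first component and by $2(1-s)$ on the second. Therefore

$$Q(g')=2^{\beta_R}\big(s^{\gamma_R}a_0N^{\beta_T}+(1-s)^{\gamma_R}a_1\big).$$

Since $\beta_T>0$, the ratio $Q(g')/Q(g)$ tends to $2^{\beta_R}s^{\gamma_R}$ as $N\to\infty$. Take $s$ small. ∎

*Proof of Theorem 5, necessity.* Let $\gamma$ be of neither type. We verify the hypothesis of Lemma 13 with $\Phi=\Lambda=Q$. It suffices to do so for small $\eta$, with errors that tend to zero with $\eta$. By the proof of Theorem 4, one of three cases occurs.

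**Case 1: $\gamma$ is not balanced.** Let $\mathcal S$ consist of all step densities, and fix $p$ and $\eta$. Choose $\epsilon\le\eta$ with $(1-\epsilon)^{1+\sigma}Q(p)\le Q(p)+\eta$, and take the pair from Lemma 14.

Stretch a variable with $\beta_i\ne0$ by a rational factor, in both $g$ and $g_\ell$, so that $2\le\epsilon^{1+\sigma}Q(g)\le3$. Translate both densities away from the support of $p$ in every variable. Put

$$f=(1-\epsilon)p+\epsilon g,\qquad f_\ell=(1-\epsilon)p+\epsilon g_\ell .$$

By (3), we have $Q(f)-Q(f_\ell)\ge2(1-\eta)$ and $Q(f_\ell)\le Q(p)+4\eta$. Also $\|f_\ell-p\|_1\le2\eta$. So the hypothesis holds with $b=1$.

**Case 2: $\gamma$ is balanced, and $Q$ is unbounded on step densities.** Stretching now has no effect, and a separate light component may always contribute too much. We instead concentrate a prescribed contribution in a small cube inside the support.

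Let $\mathcal S$ again consist of all step densities. Fix $p$, $\eta$ and the pair from Lemma 14. Constants in $O(\cdot)$ may depend on these and on $\gamma$.

Choose a cube $A=\prod A_i$ of small side $t$ on which $p$ is constant and positive. Choose a step density $\varphi$ on the unit cube with

$$t^{1+\sigma}Q(\varphi)>2/Q(g).$$

Let $\varphi^\delta$ be $\varphi$ rescaled to a cube $B=\prod B_i\subset A$ of side $\delta$. Both cubes have rational corners. Define

$$E=\{x\notin A:\ x_i\in B_i\text{ for some }i\},\qquad w^s=p\,\mathbf 1_{E^c}+s\varphi^\delta\quad(0\le s\le t).$$

The mass of $w^s$ is $1+O(t)$. We extend $Q$ to unnormalized functions by the same integral, so that it is homogeneous of degree $1+\sigma$. Let $J(x)=\{i:x_i\in A_i\}$, and let $q_J(s)$ be the contribution of the region $\{J(x)=J\}$ to $Q(w^s)$.

If $x_i\notin B_i$ for all $i$, then $w^s_S(x_S)=p_S(x_S)+O(\delta)$, uniformly in $s$. This covers the whole support of $w^s$ outside $A$. The marginals of $p$ are bounded below on its support. So for small $\delta$,

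$$q_\emptyset(s)=Q(p)+O(t),\qquad q_J(s)=O(t)\quad(\emptyset\ne J\ne[m]). \tag{5}$$

The function $q_{[m]}(s)$ is continuous, because $w^s\ge p>0$ on $A$. We examine its endpoints as $\delta\to0$ with $t$ fixed.

- At $s=0$, the part of $A$ where some $x_i\in B_i$ has volume $O(\delta)$. There the marginals lie between $t^mp$ and $p_S$. Hence $q_{[m]}(0)\to\int_ApW_p=O(t)$.
- At $s=t$, the marginals of $\varphi^\delta$ tend to infinity uniformly on its support, while those of $p$ stay bounded. Since $Q(\varphi^\delta)=Q(\varphi)$, we get $\liminf q_{[m]}(t)\ge t^{1+\sigma}Q(\varphi)>2/Q(g)$.

For small $t$, and then small $\delta$, there is therefore an $s$ with $q_{[m]}(s)=2/Q(g)$. Fix it and write $w=w^s$.

We now insert the pair. Let $N$ be a common grid size of $w$ and $A$. For a step density $u$ on the unit cube, with the convention $u_\emptyset=1$, put

$$w[u](x)=w(x)\,u_{J(x)}\big(\{Nx_{J(x)}\}\big).$$

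Each grid cube keeps its mass. Integrating cube by cube shows that the $S$-marginal of $w[u]$ is $w_S(x_S)\,u_{S\cap J(x)}(\{Nx_{S\cap J(x)}\})$. Thus

$$Q(w[u])=\sum_Jq_J(s)\;\mathbb E_u\prod_Su_{S\cap J}^{\gamma_S}.$$

The expectation equals $1$ for $J=\emptyset$ and $Q(u)$ for $J=[m]$. For $u=g$ and $u=g_\ell$, all these expectations are finite and do not depend on $t$ or $\ell$. By (5),

$$Q(w[g])=Q(p)+2+O(t),\qquad Q(w[g_\ell])\le Q(p)+2\eta+O(t).$$

Moreover $w[g_\ell]\rightharpoonup w[g]$. The functions $w[g_\ell]$ and $p$ differ only on $\{J(x)\ne\emptyset\}$, where both have mass $O(t)$. Normalizing changes these estimates by $O(t)$. For small $t$, the hypothesis holds with $b=1$.

**Case 3: $\gamma$ is valid and balanced, and $\theta=0$.** Let $\mathcal U$ be an up-set with $\gamma(\mathcal U)=-1$. Let $\gamma'$ equal $\gamma$ on $\mathcal U$ and zero elsewhere, and let $\beta'_T$ be the corresponding sums. If $\mathcal V$ is the family of supersets of $T$, then the minimality of $\gamma(\mathcal U)$ gives

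$$\beta'_T=\gamma(\mathcal U\cap\mathcal V)=\beta_T+\gamma(\mathcal U)-\gamma(\mathcal U\cup\mathcal V)\le\beta_T .$$

So all $\beta'_i\le0$. By (1), we can fix $T$ with $\beta'_T<0$. Let $z$ be $\pi^0_{T,N}$ rescaled to $[0,\delta)^m$, with $\delta\le1$ rational. Then $Q_{\gamma'}(z)\le N^{\beta'_T}$.

Let $p^0$ be obtained from the distribution $P^0$ in (4) by adding uniform noise on $[0,1)^m$. Let $\mathcal S$ consist of the step densities $p=\lambda p^0+w$ with the following properties:

- $\lambda>1/2$ and $w\ge0$;
- $w$ vanishes outside $\prod_i([1,2)\setminus F_i)$, for some finite unions of rational intervals $F_i\subseteq[1,2)$ with $|F_i|>1/2$.

This set contains $p^0$. Fix $p\in\mathcal S$ and put $F=\prod F_i$. On $F$, the marginal $p_S$ is zero for $S\in\mathcal U$, and it is a constant in $[2^{-m-1},1]$ for $S\notin\mathcal U$. Let $\omega$ be the value of $\prod_{S\notin\mathcal U}p_S^{\gamma_S}$ on $F$. Since $1+\gamma(\mathcal U)=0$, every step density $u$ supported in $F$ satisfies

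$$Q\big((1-\epsilon)p+\epsilon u\big)=\big(Q(p)+\omega\,Q_{\gamma'}(u)\big)(1+O(\epsilon)). \tag{6}$$

The implied constant depends on $u$ only through $\sup u$.

Let $u$ be uniform on $F$. Its marginals lie in $[1,2^m]$ on $F$, so

$$\omega\,Q_{\gamma'}(u)\ge2^{-(2m+1)\|\gamma\|_1}=:2b.$$

For multiples $\ell$ of a grid size of $u$, put $u_\ell(x)=u(x)z(\{\ell x\})$. Then $u_\ell\rightharpoonup u$, and $Q_{\gamma'}(u_\ell)=Q_{\gamma'}(u)Q_{\gamma'}(z)$ is as small as we like for large $N$.

Let $f=(1-\epsilon)p+\epsilon u$ and $f_\ell=(1-\epsilon)p+\epsilon u_\ell$. The support of $u_\ell$ uses at most a fraction $\delta$ of each $F_i$. Choosing $N$ large, then $\delta$ small, and then $\epsilon$ small, we get $f_\ell\in\mathcal S$. By (6), the hypothesis of Lemma 13 holds with this $b$, which does not depend on $p$. ∎

### 5.4 Proof of Theorem 8

In this section $\beta_T$ and $\sigma$ refer to $c$, and $L=c\cdot H$. Statement 3 implies balance, by taking independent variables. It implies the rest of statement 2 by data processing. It remains to show that 1 implies 2, and that 2 implies 3 and 1.

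**Statement 1 implies statement 2.** Put $\Phi=L_{c,1}$ and $\Lambda=\mathbb E|\imath_c|$, and suppose that statement 2 fails. We claim that for every small $\eta>0$ there are step densities $g_\ell\rightharpoonup g$ with

$$|\Phi(g)|\ge1/\eta,\qquad \Lambda(g_\ell)\le\eta\,|\Phi(g)|.$$

If some $\beta_i\ne0$, take the pair $g=1$, $g'=\pi^0_{\{i\},N}(y)$, and stretch $x_i$ by the factor $N$. Then $\Phi(g)=\beta_i\log N$ and $\Lambda(g_\ell)=0$.

If $c$ is balanced, take $\xi,\zeta$ as in statement 2 with $|L(\xi)|<\eta|L(\zeta)|$. Form a pair by encoding $N$ independent copies of $(\zeta_i,\xi_i)$ as grid intervals for $(x_i,y_i)$. Then $\Phi(g)=NL(\zeta)$, and the law of large numbers gives $\Lambda(g_\ell)=N|L(\xi)|+o(N)$. In both cases a large $N$ proves the claim.

Given a step density $p$, translate $g$ and $g_\ell$ away from it, and mix each with $p$ using the weight $\epsilon=1/|\Phi(g)|\le\eta$. Mixing shifts $\imath_c$ by $-\sigma\log(1-\epsilon)$ on the old component and by $-\sigma\log\epsilon$ on the new one. The two mixtures therefore differ in $\Phi$ by at least $1-\eta$. The mixture with $g_\ell$ satisfies

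$$\Lambda\le\Lambda(p)+\eta+|\sigma|\,\big|\epsilon\log\epsilon+(1-\epsilon)\log(1-\epsilon)\big| .$$

By Lemma 13, $L_{c,1}$ is not estimable.

**Statement 2 implies statement 3.** First, $L$ has constant sign. If $L(\xi)>0>L(\xi')$, combine $N$ independent copies of $\xi$ with enough copies of $\xi'$ to keep $|L|$ bounded. Discarding the copies of $\xi'$ gives $NL(\xi)\to\infty$, contrary to statement 2. Replacing $c$ by $-c$ if necessary, we assume $L\ge0$.

Put $\Delta_T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}H(\xi_S)$. Möbius inversion gives $L=\sum_T\beta_T\Delta_T$. If $T$ is the disjoint union of nonempty sets $A$ and $B$, then

$$\Delta_T=-\sum_{S\subseteq T}(-1)^{|T\setminus S|}I(\xi_{S\cap A};\xi_{S\cap B}). \tag{7}$$

Both identities hold at the level of coefficient vectors. Call $T$ *split* if, for some such partition and some constant $C'$, we have $I(\xi_A;\xi_B)\le C'L(\xi)$ for all $\xi$. Every mutual information in (7) is then at most $C'L$.

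We claim that every $T$ with $\beta_T\ne0$ is split. Let $T$ be a minimal counterexample. Balance gives $|T|\ge2$. If the variables of a tuple $\zeta$ outside $T$ are constant, then $\Delta_{T'}(\zeta)=0$ for $T'\not\subseteq T$. By minimality, there is a constant $C''$ such that all these tuples satisfy

$$|\Delta_T(\zeta)|\le C''L(\zeta). \tag{8}$$

Fix $\eta>0$. For each partition $T=A\cup B$, choose a tuple with $L<\eta\,I(\xi_A;\xi_B)$. Let $u>0$ be the largest of these mutual informations. Replicate each tuple independently until its mutual information lies in $[u,2u]$, and combine the results independently. The resulting tuple $\xi$ has

$$L(\xi)\le2^m\eta u,\qquad I(\xi_R;\xi_{T\setminus R})\ge u\quad(\emptyset\ne R\subsetneq T).$$

Order $T$ uniformly at random. For $i\in T$, let $r_i$ be $2^{-m}u/|T|$ plus the expected conditional entropy of $\xi_i$ given its predecessors. Write $r(R)=\sum_{i\in R}r_i$.

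In every order, the conditional entropies indexed by a nonempty $R\subsetneq T$ sum to at most $H(\xi_R)$. They sum to at most $H(\xi_R)-u$ when $R$ comes last, which has probability at least $2^{-m}$. Hence

$$r(R)\le H(\xi_R)\quad(R\subsetneq T),\qquad r(T)=H(\xi_T)+2^{-m}u. \tag{9}$$

Let $\xi^N$ consist of $N$ independent copies of $\xi$. For $i\in T$, let $\zeta_i=\phi_i(\xi_i^N)$, where the $\phi_i$ are independent uniformly random maps into sets of size $\lceil e^{Nr_i}\rceil$. Let the other $\zeta_i$ be constant.

Fix $R\subsetneq T$ and a value $x$ of $\xi^N$. Splitting according to the set $R'$ of coordinates on which a second value agrees with $x$, we get

$$\mathbb E_\phi\Pr\big(\zeta_R=\phi_R(x_R)\big)\le\sum_{R'\subseteq R}\Pr(\xi^N_{R'}=x_{R'})\,e^{-Nr(R\setminus R')}.$$

Jensen's inequality, the law of large numbers and (9) now give

$$\mathbb E_\phi H(\zeta_R)\ge N\min_{R'\subseteq R}\big(H(\xi_{R'})+r(R\setminus R')\big)-o(N)=Nr(R)-o(N).$$

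Also $H(\zeta_R)\le Nr(R)+m\log2$ for every choice of maps. So one choice has $H(\zeta_R)=Nr(R)+o(N)$ for all $R\subsetneq T$ at once.

The alternating sum of $r(R)$ over $R\subseteq T$ vanishes, and $H(\zeta_T)\le NH(\xi_T)$. Therefore

$$\Delta_T(\zeta)=H(\zeta_T)-Nr(T)+o(N)\le-2^{-m}uN+o(N).$$

But (8) and statement 2 give $|\Delta_T(\zeta)|\le C''C\,2^m\eta uN$. For small $\eta$ this is a contradiction, which proves the claim.

By (7), we conclude that

$$c=\sum_ja_jc^j,\qquad c^j\cdot H\le C'L\ \text{ for all }j, \tag{10}$$

where each $c^j$ is the coefficient vector of a mutual information between disjoint sets. Statement 3 follows with $M=\sum_jc^j\cdot H$.

**Statement 2 implies statement 1.** By (10), the vector $\tau(C'c-c^j)$ is of inequality type for small $\tau>0$. Theorem 4 gives

$$\mathbb E_p\exp\big(\tau(\imath_{c^j}-C'\imath_c)\big)\le1 .$$

So if $\imath_c$ is integrable, each mutual information $L_{c^j,1}(p)$ is finite, and $L_{c,1}=\sum_ja_jL_{c^j,1}$. Mutual information is the limit of its values on nested finite product partitions that generate the Borel sets [Gray, 2011]. Lemma 12 therefore provides a consistent estimator of each term. ∎

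## 6 Examples

The table lists all real orders $\alpha$ at which $L_{c,\alpha}$ is estimable. Each entry follows from Theorems 5 and 8. We abbreviate $X_i$ to $i$.

| Shannon expression defining $c$ | Estimable orders |
|---|---|
| Negative entropy, $-H(1)$ | $\alpha>1$ |
| Mutual information, $I(1;2)$ | $\alpha>0$ |
| Conditional information, $I(1;2\mid3)$ | $0<\alpha<1$ |
| $I(1;2)+I(1;3)$ | $1/2<\alpha\le1$ |
| Interaction information, $I(1;2\mid3)-I(1;2)$ | none |
| Zhang–Yeung, $I(1;2)+I(1;34)+3I(3;4\mid1)+I(3;4\mid2)-2I(3;4)$ | $5/6<\alpha<1$ |
| Ingleton, $I(1;2)+I(3;4\mid1)+I(3;4\mid2)-I(3;4)$ | none |

**The last two rows.** The Zhang–Yeung expression is valid and balanced, and it expands to

$$-4H_{134}-H_{234}-H_{12}+3H_{13}+3H_{14}+3H_{34}+H_{23}+H_{24}-H_1-2H_3-2H_4 .$$

Its smallest up-set sum is $-6$, attained by the supersets of $134$, $234$ and $12$. Thus $\theta=1-6(1-\alpha)$ for $\alpha<1$. At order one, the expression vanishes when all four variables equal one fair bit. It becomes positive when the first variable is made constant, so statement 2 of Theorem 8 fails.

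The Ingleton expression takes both signs [Matúš and Studený, 1995]. No nonzero multiple of either expression is of Shearer type, since each has several coefficients of both signs.

**A question of Berta et al.** Berta et al. [2015] asked whether their Rényi versions inherit monotonicity under local operations from the underlying nonnegative entropy formula. For the versions built from marginals without optimization, Lemma 14 gives a negative answer, already for commuting states.

The formula $I(12;34)+I(1;3)$ is nonnegative and monotone, and its coefficients lie in $\{-1,0,1\}$. For every $\alpha>1$, its exponent vector is balanced and has two positive entries. By Lemma 14, discarding part of each variable can strictly increase its version of order $\alpha$.

## 7 Discussion and Conclusion

We have determined, for every linear combination of joint entropies and every order, whether the corresponding information measure can be estimated without assumptions on the density. Away from order one there are exactly two reasons for estimability: a valid information inequality, or the semicontinuity of the Shearer family. In the first case, nearest neighbor distances with fixed $k$ suffice. In particular, conditional Rényi information of order $0<\alpha<1$ can be estimated for every density with $k=1$ and without splitting the sample.

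The impossibility results concern the class of all densities. They do not conflict with consistency theorems for regular classes, such as that of Póczos and Schneider, and each smaller class raises its own classification problem. We have not treated two-sample divergences or distributions without a density.

Theorem 7 turns any $L_1$ rate $\epsilon_n$ for density estimation into the plug-in rate $\epsilon_n^\theta$, but we prove no rate for the direct estimator (2). We also do not know whether a similarly simple estimator with fixed $k$ is universally consistent for the Shearer type.
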